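\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Route from the Variational Autoencoder to Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational autoencoder (VAE) with an affine decoder mean and a flexible diagonal decoder covariance can separate low-rank structure from sparse corruptions. The main theorem of Dai, Wang, Aston, Hua and Wipf states that, when the robust PCA problem has a unique solution and the floor on the model variances is small, every global VAE minimum identifies the inlier subspace and the outlier locations. We give a short proof of this connection, based on one determinant inequality and one dimension count. The statement itself needs correcting. Exact equality of subspaces already fails for a $3\times3$ data matrix, and has to be read as a limit. Recovery also requires the reconstructions to stay bounded, and the exact outlier test requires different samples to have different inlier parts. The original argument uses both conditions implicitly. We prove the corrected theorem for every admissible latent dimension, and show by counterexample that none of the three corrections can be omitted.
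\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X=[x^{(1)},\dots,x^{(n)}]$ be a matrix of $n$ samples in $\R^d$. A Gaussian VAE \citep{Kingma2014,Rezende2014} encodes the $i$-th sample as a distribution $q_i=\mathcal N(\mu_i,\Sigma_i)$ over a latent variable $z\in\R^\kappa$, $\kappa\ge1$. In the \emph{partially affine} model, the decoder has mean $Wz$ and covariance $\diag[v(z)]$, where $v$ is a flexible function of $z$. All entries of $v$ and all eigenvalues of $\Sigma_i$ are required to be at least $\alpha>0$. Up to an additive constant, twice the negative evidence lower bound is
\begin{equation}\label{eq:cost}
\cL=\sum_i\Big(K_i+\sum_jD_{ji}\Big),
\end{equation}
where, with $w_j$ the $j$-th row of $W$,
\[
K_i=\|\mu_i\|^2+\tr\Sigma_i-\log|\Sigma_i|,\qquad
D_{ji}=\E_{q_i}\left[\frac{(x_{ji}-w_jz)^2}{v_j(z)}+\log\frac{v_j(z)}{\alpha}\right].
\]
The constant has been chosen so that every $K_i$ and $D_{ji}$ is nonnegative.

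\citet{Dai2017,Dai2018} connect the global minima of \eqref{eq:cost} with robust PCA (RPCA) \citep{Candes2011,Chandrasekaran2011}, that is, with
\begin{equation}\label{eq:rpca}
c^*=\min_{L,S}\ n\cdot\rank L+\|S\|_0\quad\text{s.t. }X=L+S.
\end{equation}
Theirs is the only proof we know of. It evaluates a candidate solution and then bounds the cost of its competitors. The second step diagonalizes each $\Sigma_i$ and splits into cases according to which eigenvalues vanish and whether an auxiliary matrix has full rank. The competitor is held fixed while $\alpha\to0$, and the details for overcomplete latent spaces are omitted. Our contributions are the following.

\begin{enumerate}
\item We replace the second step by a single log-determinant inequality, valid for all parameter values and all $\kappa$. There is no case analysis of the encoder, and the inequality applies to actual minimizers, which move with $\alpha$.
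\item We show that the theorem is false as printed, and so cannot be proved verbatim. We prove a version with three corrections and show that each is needed.
\end{enumerate}

Several ingredients have precedents. The determinant we arrive at is essentially the one in the empirical Bayesian RPCA cost of \citet{Wipf2012}, who states a recovery result for that cost. Its leading coefficient is a sum of ranks. Such sums are compared with \eqref{eq:rpca} by \citet{Oh2015}, and \citet[Section~3.2]{Dai2017} offer one as an informal picture of the VAE. Our inequality turns that picture into a proof. The candidate solution is a variant of theirs. For linear VAEs with a scalar decoder variance, \citet{Koehler2021} describe optima through convergent sequences, as we do here.

Section~\ref{sec:main} states and interprets the result, Section~\ref{sec:degenerate} presents the counterexamples, and Section~\ref{sec:discussion} concludes. Proofs are in the appendices. The proof of the theorem is Appendix~\ref{app:main}, which does not depend on the other two.

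\medskip\noindent\textbf{Notation:} We put $\lambda=\log(1/\alpha)$ and $M=[\mu_1,\dots,\mu_n]$, and call $\hat L=WM$ the matrix of reconstructions. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_0$ counts nonzero entries, and $\spn$ is the column space. The standard basis vectors are $e_j$, and $\R^T=\spn\{e_j:j\in T\}$. Finally, $\supp_t(y)=\{j:|y_j|>t\}$. Asymptotic notation refers to $\alpha\to0$ with $X$ and $\kappa$ fixed.

\section{Partially Affine Decoders and RPCA Recovery}\label{sec:main}

We give the networks unlimited capacity. Thus $v:\R^\kappa\to[\alpha,\infty)^d$ is any continuous function, and the moments $\mu_i$ and $\Sigma_i\succeq\alpha I$ are free, except that equal samples share them. Minimizing \eqref{eq:cost} separately at each $z$ shows that the optimal variances are
\begin{equation}\label{eq:vopt}
v_j(z)=\max\Big\{\alpha,\ \sum_kp_k(z)(x_{jk}-w_jz)^2\Big\},\qquad p_k=\frac{q_k}{\sum_iq_i}.
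\end{equation}
These are continuous. Hence \eqref{eq:vopt} holds everywhere at any global minimum, and allowing measurable $v$ would not lower the minimal cost.\footnote{Global minima exist. After substituting \eqref{eq:vopt}, the cost is lower semicontinuous by Fatou's lemma. On a sublevel set, $K_i$ bounds $\mu_i$ and $\Sigma_i$, while \eqref{eq:scalar} below and $\Sigma_i\succeq\alpha I$ bound $W$.}

Suppose \eqref{eq:rpca} has a unique solution $(L,S)$, with columns $l^{(i)}$ and $s^{(i)}$. Write
\[
r=\rank L,\qquad \cU=\spn L,\qquad T_i=\supp s^{(i)}.
\]
The entry $(j,i)$ is an \emph{outlier} if $j\in T_i$, and \emph{clean} otherwise. The \emph{inliers are distinct} if $l^{(i)}\ne l^{(k)}$ whenever $x^{(i)}\ne x^{(k)}$. The assertion of \citet[Section~3.1]{Dai2017} is that, for $\kappa\ge r$ and all small $\alpha$, every global minimum satisfies
\begin{equation}\label{eq:claim}
\spn W=\cU\qquad\text{and}\qquad\supp_\alpha v(\mu_i)=T_i\ \text{ for all }i.
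\end{equation}

\subsection{Main Result and Interpretation}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:rpca} has a unique solution and that $\kappa\ge r$. Take any sequence $\alpha\to0$ and corresponding global minima of \eqref{eq:cost} whose reconstructions $\hat L$ are bounded. Then:
\begin{enumerate}[label=(\roman*)]
\item $\hat L\to L$, and every limit point $(W_0,M_0)$ of $(W,M)$ satisfies $\spn W_0=\cU$.
\item For every $i$ and every $\theta\in(0,1)$, the probability under $q_i$ that $\supp_{\alpha^\theta}v(z)=T_i$ tends to one.
\item If the inliers are distinct, then $(W,M)$ is bounded, and $\supp_\alpha v(\mu_i)=T_i$ for all $i$ once $\alpha$ is small enough.
\end{enumerate}
\end{theorem}

Some remarks will clarify how this compares with \eqref{eq:claim}.
\begin{itemize}
\item No incoherence, randomness or general position is assumed, and $\kappa$ may exceed $r$ by any amount. Boundedness of $\hat L$ is plainly necessary for $\hat L\to L$. The theorem says that it is also sufficient.
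\item The proofs of (i) and (ii) use optimality only through the inequality $\cL\le c^*\lambda+o(\lambda)$. They therefore cover approximate minima, and minima over any restricted class of networks that contains the candidate of Appendix~\ref{app:candidate}.
\item In particular, suppose $W$ and $M$ do not vary with $\alpha$, which is the situation treated in the original lower bound. Boundedness is then automatic. If such a solution attains the optimal leading coefficient $c^*$, then $\spn W=\cU$ and $X-WM=S$ \emph{exactly}.
\item Part (iii) is the second half of \eqref{eq:claim}, with the same threshold and the same evaluation point. The original proof also needs distinct inliers, since it divides by the least distance between their codes.
\end{itemize}

\section{Degeneracies That Limit Exact Recovery}\label{sec:degenerate}

At any positive variance floor, an outlier still pulls slightly on $W$. Also, if two samples share an inlier part, their codes must be moved apart before $v$ can treat them differently, and this spoils the fit of their clean entries. Both effects appear in very small examples.

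\begin{proposition}\label{prop:small}
Let $\kappa=1$ and
\[
X=\begin{pmatrix}1&a&b\\1&a&b\\1&0&0\end{pmatrix},\qquad(a,b)\in\{(2,3),(1,1)\}.
\]
Then \eqref{eq:rpca} has a unique solution, which has rank one, and the reconstructions of global VAE minima stay bounded as $\alpha\to0$. For all small $\alpha$, every global minimum violates the first half of \eqref{eq:claim}. When $(a,b)=(1,1)$, it also violates the second half.
\end{proposition}

The remaining obstruction is that low-rank plus sparse matrices do not form a closed set \citep{Kumar2014,Tanner2019}. Diverging decompositions can approximate $X$ with less rank and fewer outliers than any exact one. The VAE pays for large weights, so this fact alone does not give a counterexample. It does once the approximation error shrinks much faster than the weights grow.

\begin{proposition}\label{prop:diverge}
There is an $X$ for which \eqref{eq:rpca} has a unique solution and yet, with $\kappa=r$, we have $\min\cL\le(c^*-1)\lambda$ for all small $\alpha$. Along every sequence of global minima with $\alpha\to0$, we have $\|\hat L\|\to\infty$, and conclusions (i) and (ii) of Theorem~\ref{thm:main} both fail.
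\end{proposition}

\section{Discussion}\label{sec:discussion}

The link between the two models comes down to a count of dimensions. Each sample costs $\log(1/\alpha)$ for every dimension of the space spanned by the decoder weights and its own mispredicted coordinates. The encoder covariance can move this cost between the terms of \eqref{eq:cost}, but cannot remove it. The total number of dimensions is smallest exactly at the RPCA solution, which accounts for outlier detection and latent pruning together.

Two refinements are not addressed here. We do not characterize the data for which the reconstructions stay bounded. For $\kappa>r$, we also do not decide whether the surplus singular values of $W$ vanish before the limit is reached.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first exhibit a solution of cost about $c^*\lambda$. We then bound the cost of every solution from below by a sum of log-determinants, and compare the coefficients of $\lambda$. Throughout, $Y_{ji}=x_{ji}-w_jz$ with $z\sim q_i$, and $\eta_{ji}=\E Y_{ji}^2$. Thus
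\[
\eta_{ji}=(X-\hat L)_{ji}^2+w_j\Sigma_iw_j^\top.
\]

\subsection{A Candidate Solution}\label{app:candidate}

Let $\varphi(t)=\min_{u\ge1}(t^2/u+\log u)$. This equals $t^2$ for $|t|\le1$ and $1+\log t^2$ otherwise. Put $\Phi_{ji}=\E\varphi(Y_{ji}/\sqrt\alpha)$. Then
\begin{equation}\label{eq:phi}
\Phi_{ji}\le D_{ji}\qquad\text{and}\qquad\Phi_{ji}\le1+\log(1+\eta_{ji}/\alpha),
\end{equation}
the latter by taking $u=1+\eta_{ji}/\alpha$.

Call a family of solutions \emph{separated} if $W,M,\Sigma_i$ grow at most polynomially in $1/\alpha$, and $\R^\kappa$ can be split into cells, one per distinct sample, so that the mass of $q_i$ outside its own cell is $O(\alpha^p)$ for every $p$. For such a family, set $v_j(z)=\max\{\alpha,(x_{ji}-w_jz)^2\}$ on the cell of sample $i$. The other cells contribute $o(1)$ by Cauchy--Schwarz, so
\begin{equation}\label{eq:sep}
D_{ji}=\Phi_{ji}+o(1).
\end{equation}

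Now take $U\in\R^{d\times k}$ and $V\in\R^{k\times n}$ with $k\le\kappa$, $\|U\|\le1/\alpha$ and $\|V\|=O(1)$. We claim that
\begin{equation}\label{eq:upper}
\min\cL\le nk\lambda+\sum_{j,i}\log\Big(1+\|U\|^2+\frac{(X-UV)_{ji}^2}{\alpha}\Big)+O(\log\lambda).
\end{equation}
We may assume that equal samples have equal columns in $V$, by copying the column that contributes least. Set $W=[U,0]$ and $\Sigma_i=\diag[\alpha I_k,\lambda^{-2}I_{\kappa-k}]$, and let $\mu_i$ be the $i$-th column of $V$ padded with zeros. Let $\delta$ be $\lambda$ times the standard deviation of $z_1$. For each distinct sample in turn, add one of $0,\delta,\dots,2n\delta$ to the first coordinate of $\mu_i$, so that it lies at least $\delta$ from those already placed. This is possible because each of them excludes at most two choices. Define the cells by the nearest first coordinate. Each $q_i$ misses its cell with probability at most $2e^{-\lambda^2/8}$, so the family is separated. Moreover $K_i=k\lambda+O(\log\lambda)$ and $\eta_{ji}\le2(X-UV)_{ji}^2+O(\lambda^2\alpha\|U\|^2)$. Now \eqref{eq:phi} and \eqref{eq:sep} give \eqref{eq:upper}.

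Apply this to a factorization $L=UV$ with $k=r$. If the inliers are distinct, no shift is needed: take $\Sigma_i=\diag[\alpha I_r,I_{\kappa-r}]$ and assign $z$ to the inlier nearest to $Wz$. (Equal samples have equal inliers, by uniqueness.) The error term is then $O(1)$. Thus
\begin{equation}\label{eq:candidate}
\min\cL\le c^*\lambda+O(\Delta),\qquad
\Delta=\begin{cases}1&\text{if the inliers are distinct,}\\ \log\lambda&\text{otherwise.}\end{cases}
\end{equation}

\subsection{A Lower Bound for All Solutions}

Every Gaussian variable $Y$ with $\E Y^2=\eta>0$ satisfies
\begin{equation}\label{eq:ball}
P(|Y|\le t\sqrt\eta)\le8t\qquad(t>0).
\end{equation}
To see this, normalize $\eta=1$ and let $Y$ have mean $a$ and standard deviation $\sigma$. The cases $\sigma=0$ and $t>1/2$ are trivial. Otherwise the density at $y$ is at most $1/\max\{\sigma,|y-a|\}$, and this is at most $4$ for $|y|\le1/2$ because $\sigma+|a|\ge1$.

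Integrating \eqref{eq:ball} gives $\E\log Y^2\ge\log\eta-16$. Also $y^2/v+\log(v/\alpha)\ge\log(y^2/\alpha)$, and $D_{ji}\ge0$. Hence
\begin{equation}\label{eq:scalar}
D_{ji}\ge\log(1+\eta_{ji}/\alpha)-17.
\end{equation}

\begin{lemma}\label{lem:det}
Let $G_i=WW^\top+\hat L\hat L^\top+\diag[\eta_{1i},\dots,\eta_{di}]$. Every feasible solution satisfies
\begin{equation}\label{eq:det}
\cL\ \ge\ \sum_i\log|I+G_i/\alpha|+\tfrac12\sum_i\big(\|\mu_i\|^2+\tr\Sigma_i\big)-C,
\end{equation}
where $C$ depends only on $d,n,\kappa$. For any one entry $(j,i)$, this remains true if $D_{ji}$ is subtracted on the left and row and column $j$ are deleted from $G_i$.
\end{lemma}

\begin{proof}
Fix $i$, and put $\Lambda=\alpha I+\diag[\eta_{1i},\dots,\eta_{di}]$ and $H=\frac12I+W^\top\Lambda^{-1}W$. Since $\log t\le t$ and $w_j\Sigma_iw_j^\top\le\Lambda_{jj}$,
\[
\log|\Sigma_i|+\log|H|\le\tr(\Sigma_iH)\le\tfrac12\tr\Sigma_i+d.
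\]
Combining this with \eqref{eq:scalar} gives
\[
K_i+\sum_jD_{ji}\ge\|\mu_i\|^2+\tfrac12\tr\Sigma_i+\log\big(|H|\,|\Lambda/\alpha|\big)-18d.
\]
Now $2H\succeq I+W^\top\Lambda^{-1}W$ and $\hat L\hat L^\top\preceq\|M\|^2WW^\top$. By the identity $|I+AB|=|I+BA|$,
\[
2^\kappa|H|\,|\Lambda/\alpha|\ \ge\ |(\Lambda+WW^\top)/\alpha|\ \ge\ (1+\|M\|^2)^{-d}\,|I+G_i/\alpha|.
\]
Sum over $i$ and use $nd\log(1+\|M\|^2)\le\frac12\|M\|^2+C'$. For the last assertion, leave out coordinate $j$ when treating sample $i$.
\end{proof}

We evaluate the determinants through the following consequence of continuity of singular values:
\begin{equation}\label{eq:rank}
\text{if }AA^\top\preceq G_i\text{ and }A\to A_0,\text{ then}\quad\log|I+G_i/\alpha|\ge\lambda\rank A_0-O(1).
\end{equation}

\subsection{Counting Dimensions}

\begin{lemma}\label{lem:count}
Suppose that \eqref{eq:rpca} has a unique solution.
\begin{enumerate}[label=(\alph*)]
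\item For every $i$ we have $\cU\cap\R^{T_i}=\{0\}$, and $e_j\notin\cU+\R^{T_i}$ for $j\notin T_i$.
\item Let $X=L'+S'$, let $E_i$ be the support of the $i$-th column of $S'$, and let $\cV\supseteq\spn L'$ be a subspace. Then $\sum_i\dim(\cV+\R^{E_i})\ge c^*$, with equality only if $\cV=\cU$ and $L'=L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise some nonzero $u\in\cU$ has at most one nonzero entry outside $T_i$. If $u$ is nonzero somewhere in $T_i$, then adding a multiple of $u$ to $l^{(i)}$ removes an outlier and creates at most one. If not, $u$ is a multiple of some $e_j$. Setting row $j$ of $L$ to zero then lowers the rank by one and creates at most $n$ outliers. Both cases contradict uniqueness.

(b) Choose a minimal $F_i\subseteq E_i$ with $x^{(i)}\in\cV+\R^{F_i}$. By minimality this sum is direct. We obtain $X=L''+S''$ with $\spn L''\subseteq\cV$, where the columns of $S''$ have supports $F_i$. Therefore
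\[
\sum_i\dim(\cV+\R^{E_i})\ \ge\ n\dim\cV+\sum_i|F_i|\ \ge\ n\rank L''+\|S''\|_0\ \ge\ c^*.
\]
Equality forces $L''=L$, $F_i=T_i$, $\cV=\cU$ and $\R^{E_i}\subseteq\cU+\R^{T_i}$. By (a), $E_i=T_i$. The $i$-th column of $L'-L$ then lies in $\cU\cap\R^{T_i}=\{0\}$.
\end{proof}

\subsection{Compilation of the Bounds: Parts (i) and (ii)}\label{app:compile}

Take any subsequence on which $\hat L$ converges, say to $L'$, and define $E_i$ as in Lemma~\ref{lem:count}. Apply \eqref{eq:rank} to $A_i=[\hat L,\diag(x^{(i)}-W\mu_i)]$. With $\cV=\spn L'$, the bounds \eqref{eq:det} and \eqref{eq:candidate} give
\begin{equation}\label{eq:sandwich}
\lambda\sum_i\dim(\cV+\R^{E_i})-O(1)\ \le\ \cL\ \le\ c^*\lambda+O(\Delta).
\end{equation}
Lemma~\ref{lem:count}(b) yields $L'=L$. Since $\hat L$ is bounded, $\hat L\to L$. On a subsequence where $(W,M)\to(W_0,M_0)$, replace the block $\hat L$ of $A_i$ by $W$. Then \eqref{eq:sandwich} holds with $\cV=\spn W_0\supseteq\spn L$, and so $\spn W_0=\cU$. This proves (i).

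The limit of $A_i$ has column space $\cU+\R^{T_i}$. By Lemma~\ref{lem:count}(a), these dimensions sum to $c^*$, and deleting a clean row does not lower the rank. The two forms of Lemma~\ref{lem:det}, together with \eqref{eq:scalar}, therefore give
\begin{equation}\label{eq:slack}
\|\mu_i\|^2+\tr\Sigma_i=O(\Delta),\qquad
D_{ji}=O(\Delta)\ \text{ and }\ \eta_{ji}\le\alpha e^{O(\Delta)}\quad(j\notin T_i).
\end{equation}
At a clean entry, Markov's inequality gives $P(v_j(z)>\alpha^\theta)\le D_{ji}/((1-\theta)\lambda)\to0$. At an outlier, $\eta_{ji}$ is bounded away from zero and $D_{ji}\le\cL=O(\lambda)$. By Markov's inequality and \eqref{eq:ball},
\[
P(v_j(z)\le\alpha^\theta)\le P(Y_{ji}^2\le\alpha^{\theta/2})+\alpha^{\theta/2}D_{ji}\to0.
\]
This proves (ii).

\subsection{Sharpening to the Exact Threshold: Part (iii)}

Now $\Delta=1$. By \eqref{eq:slack}, $M$ and the $\Sigma_i$ are bounded, and $\alpha\|w_j\|^2\le\eta_{ji}=O(\alpha)$ at clean entries. Every row has a clean entry, since a full row of outliers could be moved into $L$ at no extra cost in \eqref{eq:rpca}. Hence $W$ is bounded.

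It suffices to prove the support identity along a subsequence of any given subsequence. We may therefore assume that $(W,M)\to(W_0,M_0)$, and that all other bounded quantities below converge. The columns of $\lim W\Sigma_i^{1/2}$ lie in $\cU\cap\R^{T_i}=\{0\}$, so every $Y_{ji}$ tends to $s_{ji}$ in probability.

\medskip\noindent\textbf{Clean residuals are $o(\sqrt\alpha)$.} Rotate the latent space so that only the first $r$ columns of $W_0$ are nonzero. Let $\Gamma_i$ be the $r\times r$ Schur complement in $\Sigma_i$ of its lower right block $\Sigma_{i,22}$. Then
\[
\Gamma_i\succeq\alpha I,\qquad\Sigma_i\succeq\diag[\Gamma_i,0],\qquad|\Sigma_i|=|\Gamma_i|\,|\Sigma_{i,22}|.
\]
The rows of $W_0$ that are clean for sample $i$ have rank $r$, by Lemma~\ref{lem:count}(a). Since $\eta_{ji}=O(\alpha)$ on these rows, $\Gamma_i=O(\alpha)$.

Compare the minimizer with the solution $(W_0,M_0,\diag[\Gamma_i,I])$, whose terms we mark with primes. This solution is separated, with cells given by the inlier nearest to $W_0z$. By \eqref{eq:sep}, its cost is $\sum_iK_i'+\sum_{j,i}\Phi'_{ji}+o(1)$. The terms compare as follows.
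\begin{itemize}
\item $K_i\ge K_i'-o(1)$, because $\tr\Sigma_{i,22}-\log|\Sigma_{i,22}|\ge\kappa-r$.
\item At an outlier, $D_{ji}\ge\lambda+1+\E\log Y_{ji}^2\ge\lambda+1+\log s_{ji}^2-o(1)\ge\Phi'_{ji}-o(1)$. The middle step holds because \eqref{eq:ball} makes the negative part of $\log Y_{ji}^2$ uniformly integrable. The last step is \eqref{eq:phi}.
\item At a clean entry, $Y_{ji}/\sqrt\alpha$ and $Y'_{ji}/\sqrt\alpha$ have limiting laws $\mathcal N(a,b^2)$ and $\mathcal N(0,b'^2)$ with $0\le b'\le b$. As $\varphi$ is Lipschitz, $D_{ji}-\Phi'_{ji}\ge\E\varphi(a+b\epsilon)-\E\varphi(b'\epsilon)-o(1)$, where $\epsilon\sim\mathcal N(0,1)$.
\end{itemize}
The function $\varphi(t)$ increases strictly with $|t|$, and shifting a centered Gaussian makes its absolute value stochastically larger. So the last difference of expectations is nonnegative, and is positive unless $a=0$. Optimality forces $a=0$ at every clean entry, as claimed.

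\medskip\noindent\textbf{Evaluation of $v(\mu_i)$.} Suppose $x^{(k)}\ne x^{(i)}$. By Lemma~\ref{lem:count}(a), $l^{(i)}-l^{(k)}$ is nonzero at some $j\notin T_k$. By Cauchy--Schwarz, for some constant $c>0$,
\[
(\mu_i-\mu_k)^\top\Sigma_k^{-1}(\mu_i-\mu_k)\ge(w_j\mu_i-w_j\mu_k)^2/\eta_{jk}\ge c/\alpha.
\]
Thus $q_k(\mu_i)\le\alpha^{-\kappa/2}e^{-c/(2\alpha)}$, whereas $q_i(\mu_i)$ is bounded away from zero. So $p_k(\mu_i)=o(\alpha)$, and \eqref{eq:vopt} becomes
\[
v_j(\mu_i)=\max\{\alpha,\ (x_{ji}-w_j\mu_i)^2+o(\alpha)\}.
\]
At a clean entry this eventually equals $\alpha$. At an outlier it tends to $s_{ji}^2>0$. \qed

\section{Proof of Proposition~\ref{prop:small}}

\textbf{Uniqueness.} Setting the entry $(3,1)$ to zero gives a decomposition of cost $4$. Rank zero costs $7$, and rank two or more costs at least $6$. The minor of $X$ on rows $1,3$ and columns $1,2$ is nonzero, and so is the minor on rows $2,3$ and columns $1,3$. They share only the entry $(3,1)$. A single change can therefore give rank one only by altering that entry, and the new value must be zero. Thus the solution is unique, $c^*=4$, and $\cU$ is spanned by $(1,1,0)^\top$.

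\medskip\noindent\textbf{Boundedness.} Suppose $\|\hat L\|\to\infty$ along a sequence of minima. Put $u=W/\|W\|$ and $\rho_i=\min\{1,|x_{1i}-w_1\mu_i|\}$. Eventually $uu^\top\preceq G_i$. Also $x^{(i)}x^{(i)\top}\preceq6G_i$, as one sees by splitting $x^{(i)}$ into reconstruction and residual. So \eqref{eq:rank} applies to $\frac13[u,x^{(i)},\rho_ie_1]$ along a subsequence. By \eqref{eq:candidate} and \eqref{eq:det}, the three limiting ranks sum to at most $4$. Two samples must then be parallel to $\lim u$, so $\lim u$ spans $\cU$. The first two columns already give ranks $2,1,1$, and none of these spans contains $e_1$. Hence every $\rho_i\to0$, and the first row of $\hat L$ is bounded. Since $\lim u_1\ne0$, all of $\hat L$ is bounded, a contradiction.

Theorem~\ref{thm:main} and \eqref{eq:slack} now apply. From $w_1\mu_i\to x_{1i}\ne0$, $\mu_i^2=O(\log\lambda)$ and $w_1^2\Sigma_i\le\alpha\lambda^{O(1)}$ we obtain
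\begin{equation}\label{eq:est}
w_1^{-2}=O(\log\lambda),\qquad\alpha\le\Sigma_i\le\alpha\lambda^{O(1)},\qquad|\mu_i|\ge\lambda^{-O(1)}.
\end{equation}

\medskip\noindent\textbf{The span.} If $\spn W=\cU$, then $w_3=0$ and $\partial\cL/\partial w_3=-2\,\E_{q_1}[z/v_3(z)]$. By symmetry assume $\mu_1>0$. Since $D_{31}\le5\lambda$, Markov's inequality gives $v_3(z)\le\alpha^{-9}$ with probability at least $1/2$. By \eqref{eq:est}, $z\ge\mu_1/2$ with probability tending to one. So positive $z$ contribute at least $\alpha^9\mu_1/6$ to the expectation. Negative $z$ contribute at most $\alpha^{-1}\E_{q_1}\max\{-z,0\}$ in absolute value, which is $O(\alpha^p)$ for every $p$ by \eqref{eq:est}. The derivative is therefore nonzero for small $\alpha$, contradicting optimality.

\medskip\noindent\textbf{The support.} Let $(a,b)=(1,1)$, and suppose the second half of \eqref{eq:claim} holds along a sequence $\alpha\to0$. By \eqref{eq:vopt}, $v_1(z)=\max\{\alpha,(1-w_1z)^2\}$, so $|w_1(\mu_1-\mu_2)|\le2\sqrt\alpha$. Then \eqref{eq:est} gives $(\mu_1-\mu_2)^2/\Sigma_1=O(\log\lambda)$, and hence $q_1(\mu_2)\ge\alpha^{-1/2}\lambda^{-O(1)}$. Every $q_k$ is at most $\alpha^{-1/2}$, and $w_3\mu_2\to0$. Consequently
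\[
v_3(\mu_2)\ge p_1(\mu_2)(1-w_3\mu_2)^2\ge\lambda^{-O(1)}>\alpha,
\]
although the entry $(3,2)$ is clean. \qed

\section{Proof of Proposition~\ref{prop:diverge}}

We build a completion problem that is unsolvable but very nearly solvable, and convert it into an RPCA instance with a unique optimum. Rank-three completion is known to encode polynomial equations \citep{Shitov2016}; we encode repeated squaring by a classical point--line construction. The conversion uses block repetition, as in \citet{Tanner2019}, and a dimension count of the kind used for matrix rigidity by \citet{Valiant1977}.

\subsection{A Nearly Solvable Completion Problem}

Consider a partial matrix whose leading $3\times3$ block is the identity. In a completion of rank three, each entry is the inner product of the first three entries of its row with the first three entries of its column. So we may describe rows and columns by vectors in $\R^3$, and prescribe any of their coordinates and inner products.

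Fix $m\ge1$. With $*$ marking a free coordinate and $0\le k<m$, introduce the rows
\begin{gather*}
g=(1,-1,0),\qquad y=(*,0,0),\qquad h_m=(0,1,0),\\
h_k=(0,1,*),\qquad u_k=(1,0,*),\qquad f_k=(*,-1,0),
\end{gather*}
and the columns $a_k=(*,*,1)$, $b_k=(1,*,1)$ and $c_k=(*,*,1)$. Three zero columns make the matrix square, of order $N=3m+6$. Prescribe $y\cdot a_0=1$ and
\[
g\cdot a_k=h_k\cdot a_k=u_k\cdot a_k=h_k\cdot b_k=f_k\cdot b_k=u_k\cdot c_k=f_k\cdot c_k=h_{k+1}\cdot c_k=0.
\]
Writing $h_k=(0,1,-t_k)$, these equations say in turn that
\[
a_k=(t_k,t_k,1),\quad u_k=(1,0,-t_k),\quad b_k=(1,t_k,1),\quad f_k=(t_k,-1,0),\quad c_k=(t_k,t_k^2,1),
\]
and that $t_{k+1}=t_k^2$. Since $t_m=0$, while $y\cdot a_0=1$ requires $t_0\ne0$, there is no completion of rank at most three.

On the other hand, take $t_0=t\in(0,1)$, $t_{k+1}=t_k^2$ and $y=(1/t,0,0)$. Every prescribed entry is then matched except the last coordinate of $h_m$, where the error is $t^{2^m}$. The row vectors are $O(1/t)$ and the column vectors are $O(1)$.

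\subsection{Conversion to an RPCA Instance}

Put $R=85N$, $d_0=NR$ and $n=21d_0$, so that $R^2>4n$. Form a $d_0\times d_0$ matrix $B$ by replacing each entry of the partial matrix with an $R\times R$ block. Prescribed entries become constant blocks. Fill the remaining $J$ positions with real numbers that are algebraically independent over $\mathbb Q$. Let $c(Z)=n\rank Z+\|B-Z\|_0$.

The entries of a matrix $Z$ of rank $k$ are polynomials in $2kd_0$ numbers, so $Z$ matches at most $2kd_0$ of the independent entries. Hence
\begin{equation}\label{eq:cz}
c(Z)\ge J+19kd_0.
\end{equation}
Suppose $k\le3$. Every $N\times N$ submatrix of $Z$ that takes one row from each row block and one column from each column block violates a prescribed entry. Averaging over these submatrices shows that $Z$ violates at least $R^2$ prescribed entries, so $c(Z)\ge J+R^2>J+4n$. But correcting the single faulty block of the near-completion gives a matrix of rank at most four and cost at most $J+4n$. Thus every minimizer of $c$ has rank at least four.

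Choose a minimizer $Z^*$ of the largest possible rank $r$, take a rank factorization $Z^*=PQ$, and define
\[
X=\begin{pmatrix}B&P&0\\Q&I_r&0\end{pmatrix},\qquad
L=\begin{pmatrix}Z^*&P&0\\Q&I_r&0\end{pmatrix},
\]
with $d=d_0+r$ rows and $n$ columns. The matrix $L$ has rank $r$, and its cost in \eqref{eq:rpca} is $c(Z^*)$. Any $L'$ with upper left block $Z$ costs at least $c(Z)$, so $c^*=c(Z^*)$. If $L'$ is optimal, then $Z$ minimizes $c$, $\rank L'=\rank Z$, and $L'$ agrees with $X$ outside that block. Taking a Schur complement gives
\[
r+\rank(Z-Z^*)=\rank L'=\rank Z\le r.
\]
Hence $L'=L$, and the solution is unique.

\subsection{Evaluation of the VAE Cost}

Let $\kappa=r$, and choose $t$ with $t^{2^m}=\sqrt\alpha$. Repeat each row and column vector of the near-completion $R$ times, and pad with zeros to obtain $U\in\R^{d\times3}$ and $V\in\R^{3\times n}$. Then $\|V\|=O(1)$ and $\log\|U\|^2\le2^{-m}\lambda+O(1)$. All but at most $J+3rd_0$ entries of $X-UV$ are bounded by $\sqrt\alpha$, and the others are $O(1/t)$. By \eqref{eq:upper},
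\[
\min\cL\le\big(3n+J+3rd_0+nd\,2^{-m}\big)\lambda+O(\log\lambda).
\]
By \eqref{eq:cz} and $r\ge4$, we have $c^*-(3n+J+3rd_0)\ge(16r-63)d_0\ge d_0$. Since $nd\le42d_0^2$ is polynomial in $m$, we can fix $m$ with $nd\,2^{-m}<1$. Then $\min\cL\le(c^*-1)\lambda$ for small $\alpha$.

If $\hat L$ had a bounded subsequence, the left inequality of \eqref{eq:sandwich} and Lemma~\ref{lem:count}(b) would give $\cL\ge c^*\lambda-O(1)$ along a further subsequence. Therefore $\|\hat L\|\to\infty$, and (i) fails.

Finally, suppose (ii) held. Since $\E[Y_{ji}^2/v_j(z)]=O(\lambda)$, every clean $Y_{ji}$ would tend to zero in probability, and so would its mean, as it is Gaussian. Thus $\hat L$ would converge to $X$ outside the upper left block. Because $\rank\hat L\le r$ and one of the limiting blocks is $I_r$, the upper left block would converge to $PQ$. This contradicts $\|\hat L\|\to\infty$. \qed

\end{document}
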